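# Quadratic Partition Function Bounds with Optimal Worst-Case Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorization trains a log-linear model by repeatedly replacing its log-partition function with a quadratic upper bound. Jebara and Choromanska gave such a bound for $n$ configurations and $d$ features, with no guarantee on how far it is from the best one. This article provides bounds with the best possible worst-case guarantee. A reweighting algorithm finds, in $O(\epsilon^{-1}nd^2\log n)$ time, a bound whose curvature is at most $e^\epsilon(d+3)$ times that of every other quadratic bound, in all directions at once. For junction trees, where $n$ may be exponential, a polynomial-time algorithm attains the factor $(1+\epsilon)d$. No method can guarantee a factor below $d$. In contrast, every bound designed for the softmax function without regard to the features can lose a factor approaching $n-1$, even when $d=1$.

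## 1 Introduction

Fitting a conditional random field (CRF) [2] or another log-linear model requires optimizing a partition function. A quadratic upper bound on its logarithm gives a simple monotone update, and lower curvature permits longer steps. Böhning [3] used a fixed curvature matrix. For two configurations the optimal curvature is known [4, 5], and it has recently been found for certain three-point scalar distributions [9]. Jebara and Choromanska [1] extended the two-configuration bound to any finite model and to junction trees. Later work derived softmax bounds through Fenchel duality [6] and developed stochastic versions of [1], as in [7, 8].

This article asks how close one bound can come to all the others. The answer is a factor of $d$, whatever the number of configurations. That such a bound exists follows from John's ellipsoid theorem [10], applied to the sub-Gaussian norm [18] of the features. The difficulty is to compute it. The unit ball of that norm is not an explicit polytope, and the classical rounding of a symmetric convex body from an oracle [11] corresponds to a curvature factor of $d(d+1)$. The algorithms below essentially reach John's factor, in nearly the running time of [1] for enumerable models and in polynomial time for graphical models of bounded tree-width.

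Section 2 gives the new bound and the matching lower bound. Section 3 applies it to learning, and Section 4 treats graphical models. Section 5 works through examples and Section 6 discusses limitations. Full proofs are in the Supplement.

## 2 Partition Function Bound

Let $Z(\theta)=\sum_{y\in\Omega}h(y)\exp(\theta^\top f(y))$, where $|\Omega|=n$, $f(y)\in\mathbb R^d$ and $h(y)>0$. Configurations with $h(y)=0$ are discarded. At an expansion point $\tilde\theta$, put

$$z=Z(\tilde\theta),\qquad p_y=h(y)e^{\tilde\theta^\top f(y)}/z,\qquad \mu=\sum_y p_yf(y),\qquad x_y=f(y)-\mu .$$

Expectations are taken under $p$. Assume that the $x_y$ span $\mathbb R^d$, so that $C=\mathrm E[xx^\top]\succ0$. Otherwise work in their span, which only lowers $d$. Call a symmetric matrix $\Sigma$ *valid* if

$$Z(\theta)\le z\exp\left(\tfrac12(\theta-\tilde\theta)^\top\Sigma(\theta-\tilde\theta)+(\theta-\tilde\theta)^\top\mu\right)\quad\text{for all }\theta\in\mathbb R^d. \tag{1}$$

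Theorem 1 of [1] constructs one valid matrix. To compare valid matrices, define

$$\psi(v)=\log\mathrm E\,e^{v^\top x},\qquad \sigma(v)^2=\sup_{s\ne0}\frac{2\psi(sv)}{s^2},\qquad \rho(\Sigma)=\sup_{v\neq0}\frac{v^\top\Sigma v}{\sigma(v)^2}.$$

Here $\sigma(v)^2$ is the least curvature that works along the line through $v$, and $\Sigma$ is valid exactly when $v^\top\Sigma v\ge\sigma(v)^2$ for all $v$. The *looseness* $\rho(\Sigma)$ is the least number such that $\Sigma\preceq\rho(\Sigma)\Sigma'$ for every valid $\Sigma'$ (Lemma 1). Letting $s\to0$ gives $\sigma(v)^2\ge v^\top Cv$. If all $\|f(y)\|\le r$, then $r^2I$ is valid by Hoeffding's lemma [19].

---

**Algorithm 1** ReweightedBound

---

Input: $\tilde\theta$, $f$, $h$ and a number of rounds $T\ge1$

1. Compute $z,p_y,\mu,x_y$ and set $\ell_y=d/n$ for all $y$.
2. For $k=1,\dots,T$:
   - $\omega_y=\dfrac{\ell_y}{2\log(1+\ell_y/(2p_y))}$ for all $y$ (read as $p_y$ if $\ell_y=0$)
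   - $S_k=\sum_y\omega_y\,x_yx_y^\top$
   - $\ell_y=\omega_y\,x_y^\top S_k^{-1}x_y$ for all $y$

Output: $z$, $\mu$ and $\Sigma=(n/d)^{1/T}\,\frac1T\sum_{k=1}^TS_k$

---

**Theorem 1** *Algorithm 1 takes $O(Tnd^2)$ operations and its output satisfies (1). Furthermore, every matrix $\Sigma'$ satisfying (1) obeys*

$$\Sigma\preceq(n/d)^{1/T}(d+3)\,\Sigma'.$$

*In particular, $T=\lceil\epsilon^{-1}\log(n/d)\rceil$ gives $\rho(\Sigma)\le e^\epsilon(d+3)$.*

**Proof sketch** A weighted sum of the matrices $x_yx_y^\top$ is valid if each weight is large enough relative to $x_y^\top\Sigma^{-1}x_y$. A telescoping product shows that the output passes this test. The scores $\ell_y$ always sum to $d$, and a Gaussian integral turns this into $v^\top S_kv\le(d+8/e)\sigma(v)^2$.

The loop and its telescoping analysis are adapted from the John ellipsoid algorithm of Cohen, Cousins, Lee and Yang [12], which builds on the Lewis weight iteration of [13]. The new ingredients are the weight formula, the validity test and the looseness estimate.

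Call a rule *feature-oblivious* if it returns $F^\top M(p)F$, where $F$ has rows $f(y)^\top$ and $M(p)$ depends only on $p$, and if its output is valid for every $F$. This covers any bound of the form (1) derived for the softmax function itself, as in [3, 6]. It also covers the bound of [1] under any ordering chosen without looking at the features.

**Theorem 2** *Fix $\epsilon>0$.*

*(a) For every $d\geq 1$ there is a model with $n=d+1$ in which every valid $\Sigma$ has $\rho(\Sigma)\ge d-\epsilon$.*

*(b) For every $n\ge2$ and every feature-oblivious rule, there is a model with $n$ configurations and $d=1$ on which the rule has looseness at least $n-1-\epsilon$.*

Theorem 1 thus lowers the worst-case loss from at least $n-1$ to essentially $d$, and no further. On a particular model an older bound may still be smaller in some directions. The next result retains almost all of that advantage and shows that one cannot always retain all of it.

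**Proposition 1** *(a) If $\Sigma_0$ and $\Sigma$ are valid and $0<\beta<1$, then $\Sigma_\beta=((1-\beta)\Sigma_0^{-1}+\beta\Sigma^{-1})^{-1}$ is valid, with $\Sigma_\beta\preceq\Sigma_0/(1-\beta)$ and $\rho(\Sigma_\beta)\le\rho(\Sigma)/\beta$.*

*(b) For every $B$ there is a model with $n=3$ and $d=2$, and an ordering of $\Omega$, with the following property. If $\Sigma_0$ is the matrix of [1], every valid $\Sigma\preceq\Sigma_0$ has $\rho(\Sigma)\ge B$.*

In particular, the looseness of the bound of [1] is not bounded by any function of $n$ and $d$ when the ordering is arbitrary.

## 3 Conditional Random Fields and Latent Likelihood

Given $t$ labeled examples with features $f_j$ and partition functions $Z_j$, a CRF is trained by maximizing

$$J(\theta)=\sum_{j=1}^t\left(\theta^\top f_j(y_j)-\log Z_j(\theta)\right)-\frac{t\lambda}2\|\theta\|^2$$

over a closed convex set $\Lambda$, where $\lambda>0$. At $\tilde\theta\in\Lambda$ define

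$$\Delta(A)=\max_{v:\ \tilde\theta+v\in\Lambda}\ \nabla J(\tilde\theta)^\top v-\tfrac12v^\top(A+t\lambda I)v .$$

A majorization step computes a valid $\Sigma_j$ for each $Z_j$ and moves by the maximizing $v$ for $A=\sum_j\Sigma_j$. It is guaranteed to raise $J$ by at least $\Delta(A)$.

**Theorem 3** *Suppose every $\Sigma_j$ used has looseness at most $\rho$. Then each step raises $J$ by at least $\Delta(\sum_j\Sigma_j')/\rho$, for every choice of valid matrices $\Sigma_j'$. If at each iterate some such choice has $\sum_j\Sigma_j'\preceq t\kappa I$, the optimality gap falls to at most $\epsilon$ times its initial value within*

$$\left\lceil\frac{\log(1/\epsilon)}{\log(1+\lambda/(\rho\kappa))}\right\rceil\ \text{iterations.}$$

The algorithm does not need to know $\kappa$. Theorem 2 of [1] has a quantity of order $r^2n/\log n$ in place of $\rho\kappa$. Ordinary gradient steps already replace that quantity by $r^2$, so the content of Theorem 3 is the comparison with the best bounds available at each iterate.

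The first claim also holds for the latent likelihoods of [1]. There Jensen's inequality replaces each log-numerator by its tangent plane, which leaves the curvature unchanged.

## 4 Graphical Models for Large $n$

Now let $p(Y)\propto\prod_c\alpha_c(Y_c)$ and $f(Y)=\sum_cf_c(Y_c)$, where $\alpha_c(w)=h_c(w)e^{\tilde\theta^\top f_c(w)}$. The cliques $c=1,\dots,m$ form a rooted junction tree, numbered with parents before children. Clique $c$ has $N_c$ configurations of positive probability, and the others are deleted. Put $N=\sum_cN_c$.

For a configuration $w$ of clique $c$, write $w\to u$ if $u$ is its restriction to the separator shared with the parent. This separator is empty at the root. Sum-product message passing yields the marginals $p_c(w)$, the conditionals $\pi_c(w)=p(Y_c=w\mid u)$, and the conditional mean $\mu_{c|u}$ of the total feature vector in the subtree of $c$. For a child $b\in ch(c)$, the subscript $b|w$ refers to the restriction of $w$ to the separator of $b$.

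One call to Algorithm 1 already gives polynomial looseness.

**Theorem 4** *Form an auxiliary model whose configurations are the pairs $(c,w)$, with probabilities $p_c(w)/m$ and centered features $m\,\delta_c(w)$, where*

$$\delta_c(w)=f_c(w)+\sum_{b\in ch(c)}\mu_{b|w}-\mu_{c|u}.$$

*Applied to this model, Algorithm 1 returns in $O(TNd^2)$ operations a matrix that is valid for the junction tree and has looseness at most $4m^2(N/d)^{1/T}(d+3)$.*

With more computation, the dependence on the size of the tree disappears.

**Theorem 5** *Let the tables $\alpha_c,f_c$, a valid matrix $\Sigma_0$ and $\epsilon\in(0,1]$ be rational. In time polynomial in $1/\epsilon$ and the bit length of this input, Algorithm 2 finds a valid $\Sigma$ with*

$$\rho(\Sigma)\le(1+\epsilon)d\qquad\text{and}\qquad\det\Sigma\le\det\Sigma_0 .$$

---

**Algorithm 2** LiftedTreeBound

---

Input: junction tree, valid $\Sigma_0$ and accuracy $\epsilon$

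1. Set $\eta=\epsilon/16$ and $P=\Sigma_0^{-1}$. Build the linear description of the set $\mathcal S$ in Lemma 5.
2. By linear programming, find $Q\in\mathcal S$ maximizing $\Theta=\mathrm{tr}(P^{-1}Q)$.
3. If $\Theta>(1+\eta)d$, set $\beta=1/\lceil36d\Theta/\eta\rceil$ and $P\leftarrow(1-\beta)P+\beta Q$, and return to step 2.

Output: $\Sigma=P^{-1}$

---

**Proof sketch** The message passing equations describe $\{v:\sigma(v)\le1\}$, approximately, as the projection of a small polyhedron. Multiplying its constraints in pairs gives a tractable set $\mathcal S$ of matrices. Moving $P$ toward any member of $\mathcal S$ preserves validity, and $\det P$ keeps growing until the looseness is nearly $d$.

Products of constraints are the lifting device of Sherali and Adams [14]. Mittal and Hanasusanto [15] use related relaxations to enclose polytopes and their affine images in ellipsoids. The determinant ascent follows Khachiyan [16].

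The choice $\Sigma_0=m\sum_c\max_w\|f_c(w)\|^2I$ is always valid. One may instead start from any earlier bound, rounded upward to a rational matrix, and the determinant will not increase. An enumerable model is a single clique, so Theorems 2 and 5 identify the optimal factor as exactly $d$ in both settings. A whole training set is also one junction tree, with empty separators between examples. Theorem 5 therefore competes with every tangent quadratic upper bound on $\sum_j\log Z_j$, including those that do not split over examples.

## 5 Examples

Let $n$ be a multiple of 4, let $p$ be uniform, and let a scalar feature equal $+1$ on half of $\Omega$ and $-1$ on the rest. The optimal curvature is $1$. Algorithm 1 keeps $\ell_y=1/n$ and returns $n^{1/T}/(2\log\frac32)<1.24\,n^{1/T}$. Böhning's bound returns $n/2$.

The bound of [1] is large here under every ordering. During its last $n/4$ steps the running mean has magnitude at most $1/3$, and each weight is at least $(n-2)/(2n\log(n-1))$. Its curvature is therefore at least $(n-2)/(18\log(n-1))$.

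Next take a chain of uniform variables $y_i\in\{\pm1\}$ with $m$ pairwise cliques. Let the only feature be the variable farthest from the root. The optimal curvature is again $1$. The tree recursion of [1] adds the child's curvature once per configuration (see Algorithm 5 of its supplement), so it returns at least $2^{m-1}$. Theorem 4 with $T=\lceil\log N\rceil$ gives $O(m^2)$, and Theorem 5 gives at most $1+\epsilon$.

## 6 Discussion

A single quadratic bound can come within a factor of $d$ of all others, this factor is optimal, and it can be approached efficiently even for graphical models. The gain over earlier bounds is greatest when $n\gg d$.

The optimality is a worst-case statement. Some models admit much smaller looseness, and for $n=2$ the bound of [1, 4, 5] is already the best one. Algorithm 2 solves large linear programs, and no empirical speed-up is claimed here. It remains open whether looseness $O(d)$ can be reached on junction trees at a cost close to that of message passing.

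# Supplementary Material

## Supplement for Section 2

The first lemma records the dual form of validity, a viewpoint also used in [6]. Let $\psi^*(g)=\sup_v\,(g^\top v-\psi(v))$. Let $\mathcal P$ be the set of symmetric matrices $P$ with $g^\top Pg\le2\psi^*(g)$ for all $g$. This set is convex.

**Lemma 1** *(i) A matrix $\Sigma\succ0$ is valid if and only if $\Sigma^{-1}\in\mathcal P$. (ii) If $\sigma(v)\le1$, then $vv^\top\in\mathcal P$. (iii) The infimum of $v^\top\Sigma'v$ over valid $\Sigma'$ is $\sigma(v)^2$.*

**Proof of Lemma 1** Validity means $\psi(v)\le\frac12v^\top\Sigma v$ for all $v$. Conjugation reverses inequalities and is an involution on closed convex functions, which gives (i). For (ii),

$$\psi^*(g)\ge\sup_s\,(s\,g^\top v-s^2/2)=(g^\top v)^2/2.$$

For (iii), scale so that $\sigma(v)=1$, and take a valid $\Sigma_0$ and $0<\beta<1$. The matrix $P=(1-\beta)vv^\top+\beta\Sigma_0^{-1}$ lies in $\mathcal P$, so $P^{-1}$ is valid. Since $P\succeq(1-\beta)vv^\top$, we have $v^\top P^{-1}v\le1/(1-\beta)$. Let $\beta\to0$. ∎

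The next two lemmas use the function

$$\phi(a)=\frac{2(e^{a/2}-1)}a=\int_0^1e^{a\beta/2}\,d\beta,\qquad a\ge0,$$

with $\phi(0)=1$. Its power series has positive coefficients, so it is increasing and convex.

**Lemma 2** *Let $\Sigma\succ0$ and $\tau_y=x_y^\top\Sigma^{-1}x_y$. If $\Sigma\succeq\sum_yp_y\phi(\tau_y)x_yx_y^\top$, then $\Sigma$ is valid.*

**Proof of Lemma 2** The function $2(e^{a/2}-1)^2-(e^a-1-a)$ vanishes at $0$ and has derivative $(e^{a/2}-1)^2\ge0$. Hence, for every real $a$,

$$e^a-1-a\le e^{|a|}-1-|a|\le\tfrac12a^2\phi(|a|)^2 .$$

Fix $v$ and let $q=v^\top\Sigma v$, so that $|v^\top x_y|\le\sqrt{q\tau_y}$. Cauchy–Schwarz applied to the power series of $\phi$ gives $\phi(\sqrt{q\tau_y})^2\le\phi(q)\phi(\tau_y)$. Since $\mathrm Ex=0$,

$$\mathrm E\,e^{v^\top x}\le1+\tfrac12\phi(q)\sum_yp_y\phi(\tau_y)(v^\top x_y)^2\le1+\tfrac12q\phi(q)=e^{q/2}.\qquad∎$$

Applying Lemma 2 to the scalar feature $v^\top x$ gives, for $\kappa>0$,

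$$\mathrm E\exp\left((v^\top x)^2/(2\kappa)\right)\le\tfrac32\quad\Longrightarrow\quad\sigma(v)^2\le\kappa. \tag{2}$$

**Lemma 3** *Let $a_y\ge0$ and $\omega_y=p_y\phi(a_y)$. If $\sigma(v)\le1$, then*

$$\sum_y\omega_y(v^\top x_y)^2\le\sum_y\omega_ya_y+8/e.$$

**Proof of Lemma 3** The integral formula shows that $\log\phi$ is convex with slope $1/4$ at $0$. So for $a'\ge a\ge0$,

$$\phi(a')\ge\phi(a)e^{(a'-a)/4}\ge\tfrac e4\,\phi(a)(a'-a).$$

The resulting inequality $\phi(a)(a'-a)\le(4/e)\phi(a')$ holds trivially when $0\le a'<a$ as well. Put $X_y=v^\top x_y$, take $a=a_y$ and $a'=X_y^2$, and average under $p$:

$$\sum_y\omega_y(X_y^2-a_y)\le\tfrac4e\,\mathrm E\,\phi(X^2).$$

For an independent standard Gaussian $\zeta$ and $0\le\beta<1$,

$$\mathrm E\,e^{\beta X^2/2}=\mathrm E\,e^{\sqrt\beta\,\zeta X}\le\mathrm E\,e^{\beta\zeta^2/2}=(1-\beta)^{-1/2}.$$

Integrating over $\beta$ gives $\mathrm E\,\phi(X^2)\le2$. ∎

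**Proof of Theorem 1** Let $\ell_y^k$ be the score after round $k$, with $\ell^0_y=d/n$, and let $\omega_y^k$ be the weight used in round $k$. With $a_y^k=2\log(1+\ell_y^{k-1}/(2p_y))$, the weight formula reads

$$\omega_y^k=p_y\phi(a_y^k),\qquad\omega_y^ka_y^k=\ell_y^{k-1}. \tag{3}$$

All weights are positive, so $S_k\succ0$. For $k\ge1$ we have $\sum_y\ell_y^k=\mathrm{tr}(S_k^{-1}S_k)=d$, and the initial scores also sum to $d$. Moreover $\ell_y^k\le1$, because $S_k\succeq\omega_y^kx_yx_y^\top$.

*Looseness.* Lemma 3, equation (3) and homogeneity give $v^\top S_kv\le(d+8/e)\sigma(v)^2$ for every $k$ and $v$. Since $8/e<3$, averaging yields

$$v^\top\Sigma v\le(n/d)^{1/T}(d+3)\sigma(v)^2.$$

Every valid $\Sigma'$ has $\sigma(v)^2\le v^\top\Sigma'v$, which proves the comparison.

*Validity.* Write $\bar S=\frac1T\sum_kS_k$ and $\bar a_y=\frac1T\sum_ka_y^k$. Fix $y$ with $x_y\ne0$, so that all its scores are positive. The map

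$$S\mapsto1/(x_y^\top S^{-1}x_y)=\min\{v^\top Sv:v^\top x_y=1\}$$

is concave on positive definite matrices. Therefore $x_y^\top\bar S^{-1}x_y$ is at most the harmonic mean, and hence the geometric mean, of the numbers $x_y^\top S_k^{-1}x_y$. By (3), these numbers equal $a_y^k\ell_y^k/\ell_y^{k-1}$. The product telescopes:

$$x_y^\top\bar S^{-1}x_y\le\left(\frac{\ell_y^T}{\ell_y^0}\prod_{k=1}^Ta_y^k\right)^{1/T}\le(n/d)^{1/T}\,\bar a_y .$$

Thus $\tau_y=x_y^\top\Sigma^{-1}x_y\le\bar a_y$, which also holds when $x_y=0$. As $n>d$ and $\phi$ is convex and increasing,

$$\Sigma\succeq\bar S\succeq\sum_yp_y\phi(\bar a_y)x_yx_y^\top\succeq\sum_yp_y\phi(\tau_y)x_yx_y^\top .$$

Lemma 2 now gives (1). Each round costs $O(nd^2+d^3)=O(nd^2)$ operations. ∎

**Proof of Theorem 2** (a) The example imitates the cube, the classical extremal body for John's theorem. Let $\Omega=\{0,\dots,d\}$ and $f(0)=0$. For $i\ge1$ let $f(i)=e_i$ and $p_i=q$, where $q$ is small. Put $L=\log(1/q)$.

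Keeping only the term $y=i$ gives $\psi(se_i)\ge s(1-q)-L$. At $s=2L/(1-q)$, this shows that a valid $\Sigma$ has $\Sigma_{ii}\ge(1-q)^2/(2L)$. The average of $v^\top\Sigma v$ over $v\in\{\pm1\}^d$ is $\mathrm{tr}\,\Sigma$, so some sign vector satisfies

$$v^\top\Sigma v\ge d(1-q)^2/(2L).$$

Fix $\eta>0$ and let $\kappa=(1+\eta)/(2L)$. Every sign vector has $|v^\top x_0|\le dq$ and $|v^\top x_i|\le1+dq$. Hence

$$\mathrm E\,e^{(v^\top x)^2/(2\kappa)}\le e^{Ld^2q^2}+d\exp\left(L\left[\frac{(1+dq)^2}{1+\eta}-1\right]\right),$$

and the right side tends to $1$ as $q\to0$. By (2), $\sigma(v)^2\le\kappa$ for small $q$. The chosen sign vector therefore has

$$v^\top\Sigma v/\sigma(v)^2\ge d(1-q)^2/(1+\eta).$$

Taking $\eta$ and then $q$ small makes this at least $d-\epsilon$.

(b) Apply the rule to the model of part (a) in dimension $n-1$, obtaining $\Sigma=F^\top M(p)F$. Let $v$ be the sign vector found there. Keep $p$ and use the scalar feature $v^\top f(y)$. The rule now returns $v^\top\Sigma v$, whereas the optimal curvature is $\sigma(v)^2$. ∎

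**Proof of Proposition 1** (a) Validity follows from Lemma 1 and the convexity of $\mathcal P$. The two comparisons follow by inverting $\Sigma_\beta^{-1}\succeq(1-\beta)\Sigma_0^{-1}$ and $\Sigma_\beta^{-1}\succeq\beta\Sigma^{-1}$.

(b) Take features $(1,1),(1,-1),(0,0)$, in that order, with probabilities $q/2,q/2,1-q$, where $q<1/2$. Then

$$\psi(v)=\log(1-q+qe^{v_1}\cosh v_2)-qv_1.$$

The algorithm of [1] adds $\frac{\tanh(a/2)}{2a}\,ll^\top$ for each configuration after the first. Here $a$ is the log-ratio of its mass to the preceding mass, $l$ is its feature minus the preceding mean, and the coefficient is $1/4$ at $a=0$. With $L=\log((1-q)/q)$, the result is

$$\Sigma_0=\mathrm{diag}\left(\frac{1-2q}{2L},\,1\right).$$

Since $\psi(2L,0)=(1-2q)L$, this bound is attained at $(2L,0)$. A valid $\Sigma\preceq\Sigma_0$ must therefore have the same $(1,1)$ entry as $\Sigma_0$, and then $\Sigma_0-\Sigma\succeq0$ forces $\Sigma_{12}=0$. Validity at $(2L,s)$ becomes

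$$\log(q+(1-q)\cosh s)\le\Sigma_{22}s^2/2.$$

Letting $s\to0$ gives $\Sigma_{22}\ge1-q$. On the other hand, (2) gives $\sigma(e_2)^2\le1/(2\log(1+1/(2q)))$. Thus $\rho(\Sigma)\ge2(1-q)\log(1+1/(2q))$, which is unbounded as $q\to0$. ∎

## Supplement for Section 3

**Proof of Theorem 3** The argument follows the convergence proof in [1]. Suppose that $A+t\lambda I\preceq a(A'+t\lambda I)$ with $a\ge1$, and let $v$ attain $\Delta(A')$. The step $v/a$ is feasible by convexity. Substituting it shows that $\Delta(A)\ge\Delta(A')/a$.

Take $A=\sum_j\Sigma_j$. The choice $A'=\sum_j\Sigma_j'$ and $a=\rho$ proves the first claim.

For the second, take $A'=0$ and $a=1+\rho\kappa/\lambda$. The unregularized objective is concave, so $\Delta(0)\ge\max_\Lambda J-J(\tilde\theta)$. Each step therefore multiplies the gap by at most $1-1/a=(1+\lambda/(\rho\kappa))^{-1}$. ∎

## Supplement for Section 4

**Proof of Theorem 4** Let $r_c=\mathrm E[x\mid Y_1,\dots,Y_c]$, so that $r_0=0$ and $r_m=x$. For $c\ge1$, the Markov property of the junction tree gives

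$$r_c+\mu=\sum_{c'\le c}f_{c'}(Y_{c'})+\sum_{b>c:\ pa(b)\le c}\mu_{b|Y_{pa(b)}},$$

where $pa(b)$ is the parent of $b$. Hence $r_c-r_{c-1}=\delta_c(Y_c)$ and $x=\sum_c\delta_c(Y_c)$. The auxiliary features are therefore centered and span $\mathbb R^d$.

Let $\hat\psi$ and $\hat\sigma$ refer to the auxiliary model. Jensen's inequality gives

$$e^{\psi(v)}\le\frac1m\sum_c\mathrm E\,e^{mv^\top\delta_c}=e^{\hat\psi(v)},$$

so a matrix valid for the auxiliary model is valid for the tree. Conversely, convexity and the conditional Jensen inequality give

$$\mathrm E\,e^{mv^\top\delta_c}\le\tfrac12\mathrm E\,e^{2mv^\top r_c}+\tfrac12\mathrm E\,e^{-2mv^\top r_{c-1}}\le\tfrac12e^{\psi(2mv)}+\tfrac12e^{\psi(-2mv)}\le e^{2m^2\sigma(v)^2}.$$

Thus $\hat\sigma^2\le4m^2\sigma^2$, and Theorem 1 completes the proof. ∎

Theorem 5 needs two more lemmas. Put $\gamma=1+6\eta$, and note that $e^{5\eta}\le\gamma\le2$ for $0<\eta\le1/16$. Below, "polynomial" means polynomial in $1/\eta$ and the input length. After the denominators of the tables are cleared, all sums over configurations are integers of polynomial length. So $\pi_c$, $\mu$ and $C$ are rational of polynomial length, and message passing computes them exactly.

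**Lemma 4** *One can construct in polynomial time a rational system of linear inequalities, in $v$ and auxiliary variables, with two properties. Every $v$ with $\sigma(v)\le1$ extends to a solution, and every solution has $\sigma(v)^2\le\gamma$.*

**Proof of Lemma 4** *Construction.* Choose a polynomially bounded integer $R\ge1+\sum_c\log(1/\min_w\pi_c(w))$. Since $p$ is the product of the conditionals, every $p_y$ is at least $e^{1-R}$.

Let $\mathcal G=\{\pm(1+\eta)^j:j_0\le j\le j_1\}$. Here $j_0$ is the largest integer with $s_0:=(1+\eta)^{j_0}\le\eta/R$, and $j_1$ is the smallest with $(1+\eta)^{j_1}\ge2R$. Note that $\pm1\in\mathcal G$. Let $K=\lceil4N/(\eta s_0^2)\rceil$. For $k=1,\dots,K$, compute rationals $L_{c,w,k}$ with

$$0\le L_{c,w,k}-\log\frac{k}{K\pi_c(w)}\le\frac1K .$$

For each $s\in\mathcal G$, introduce a separate set of variables $M_{c|u}$ and $U_{c,w}$. Abbreviate

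$$D_{c,w}=s\,v^\top f_c(w)+\sum_{b\in ch(c)}M_{b|w}-M_{c|u}\qquad(w\to u),$$

and impose, for all indices,

$$U_{c,w}\ge0,\qquad U_{c,w}\ge\frac kK(1+D_{c,w}-L_{c,w,k}),\qquad\sum_{w\to u}U_{c,w}\le1,\qquad M_{\rm root}-s\,v^\top\mu\le\frac{s^2}2 .$$

The system has polynomial size.

*Every $v$ with $\sigma(v)\le1$ extends.* Define the exact log-messages $M^*$ from the leaves upward by

$$e^{M^*_{c|u}}=\sum_{w\to u}\pi_c(w)\exp\Big(s\,v^\top f_c(w)+\sum_{b\in ch(c)}M^*_{b|w}\Big).$$

Then $M^*_{\rm root}-s\,v^\top\mu=\psi(sv)$. Set $M=M^*$ and $U_{c,w}=\pi_c(w)e^{D_{c,w}}$. The first constraint is clear, the second follows from $e^a\ge1+a$, the third holds with equality, and the fourth follows from $\sigma(v)\le1$.

*Solutions obey the bound on the grid.* Given a solution and a pair $(c,w)$, use the constraint with $k=\max(1,\lceil KU_{c,w}\rceil)\le K$. Since $U_{c,w}\le k/K\le U_{c,w}+1/K$, it gives $D_{c,w}\le L_{c,w,k}$, and so

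$$\pi_c(w)e^{D_{c,w}}\le e^{1/K}(U_{c,w}+1/K).$$

Summing over $w\to u$ yields

$$\sum_{w\to u}\pi_c(w)e^{D_{c,w}}\le e^{1/K}(1+N_c/K)\le e^{2N_c/K}.$$

By induction from the leaves, $M^*_{c|u}\le M_{c|u}+\frac2K\sum_{c'}N_{c'}$, where $c'$ ranges over the subtree of $c$. At the root this gives

$$\psi(sv)\le s^2/2+2N/K\le(1+\eta)s^2/2\qquad(s\in\mathcal G). \tag{4}$$

*Solutions obey the bound off the grid.* Put $X_y=v^\top x_y$. Equation (4) at $s=\pm1$ gives $p_ye^{|X_y|}\le e$, so $|X_y|\le R$. There are three ranges of $s$.

- If $|s|\ge2R$, then $\psi(sv)\le|s|R\le s^2/2$.
- If $s_0\le|s|\le2R$, take $s'\in\mathcal G$ with $1\le s'/s\le1+\eta$. Convexity and $\psi(0)=0$ give $\psi(sv)\le(s/s')\psi(s'v)\le(1+\eta)^2s^2/2$.
- If $|s|\le s_0$, the tilted density $e^{sX}/\mathrm Ee^{sX}$ lies in $[e^{-2\eta},e^{2\eta}]$. A variance is the minimum over $a$ of the mean of $(X-a)^2$. So the tilted variance $\frac{d^2}{ds^2}\psi(sv)$ lies between $e^{-2\eta}V$ and $e^{2\eta}V$, where $V=\mathrm EX^2$. Integrating twice puts $2\psi(sv)/s^2$ in the same interval. Comparing with (4) at $s_0$ gives $2\psi(sv)/s^2\le e^{4\eta}(1+\eta)$.

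Together these give $\sigma(v)^2\le e^{5\eta}\le\gamma$. ∎

Write the system of Lemma 4 as $G\xi\ge0$ with $\xi_0=1$, where $\xi=(\xi_0,v,\text{auxiliary variables})$. Include the row $\xi_0\ge0$ in $G$. For a matrix $W$ indexed by the coordinates of $\xi$, let $W_{vv}$ be its $d\times d$ block indexed by $v$. Also define

$$B(g)=\sup\{|g^\top v|:\sigma(v)\le1\}.$$

Lemma 1(ii) gives $B(g)^2\le2\psi^*(g)$, and $\sigma(v)^2\ge v^\top Cv$ gives $B(g)^2\le g^\top C^{-1}g$.

**Lemma 5** *Let*

$$\mathcal S=\{W_{vv}/\gamma:\ W=W^\top,\ W_{00}=1,\ GWG^\top\ge0\text{ entrywise}\}.$$

*(i) If $\sigma(v)\le1$, then $vv^\top/\gamma\in\mathcal S$. (ii) Every $Q\in\mathcal S$ satisfies $|g^\top Qg|\le B(g)^2$ for all $g$. In particular, $\mathcal S$ is bounded and contained in $\mathcal P$.*

**Proof of Lemma 5** For (i), extend $v$ to a solution $\xi$ and take $W=\xi\xi^\top$.

For (ii), Lemma 4 shows that both forms $\sqrt\gamma B(g)\xi_0\pm g^\top v$ are nonnegative on the solution set, which is nonempty. The affine Farkas lemma [17] states that an affine function nonnegative on a nonempty polyhedron is a nonnegative combination of the constraint functions and the constant $1$. So the two forms equal $\nu_\pm^\top G\xi$ for some vectors $\nu_\pm\ge0$.

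Let $Q=W_{vv}/\gamma$ and $H=GWG^\top$. The entries of $H$ are nonnegative, and the cross terms cancel in

$$0\le\nu_+^\top H\nu_-=\gamma\left(B(g)^2-g^\top Qg\right),$$

$$0\le\nu_+^\top H\nu_++\nu_-^\top H\nu_-=2\gamma\left(B(g)^2+g^\top Qg\right).\qquad∎$$

**Proof of Theorem 5** We show that $P$ stays positive definite and in $\mathcal P$, so that $P^{-1}$ stays valid. This holds initially. For such a $P$, step 2 is a feasible linear program with bounded objective. Lemma 5(i) gives

$$v^\top P^{-1}v\le\gamma\Theta\quad\text{whenever }\sigma(v)\le1. \tag{5}$$

If the algorithm stops, (5) yields

$$\rho(P^{-1})\le(1+6\eta)(1+\eta)d\le(1+\epsilon)d.$$

*Progress.* Otherwise $\Theta>(1+\eta)d$, so $\Theta>1$ and $\Theta-d\ge\eta\Theta/2$. By (5) and Cauchy–Schwarz, $B(g)^2\le\gamma\Theta\,g^\top Pg$. By Lemma 5(ii), the eigenvalues $q_i$ of $P^{-1/2}QP^{-1/2}$ satisfy $|q_i|\le2\Theta$, and they sum to $\Theta$. The step size obeys

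$$\frac{\eta}{72d}\le\beta\Theta\le\frac{\eta}{36d},$$

so $|\beta(q_i-1)|\le3\beta\Theta\le1/2$. The new $P$ is therefore positive definite, and it lies in $\mathcal P$ by convexity. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, the increase in $\log\det P$ is

$$\sum_i\log(1+\beta(q_i-1))\ge\beta(\Theta-d)-9d\beta^2\Theta^2\ge\frac{\eta\beta\Theta}4\ge\frac{\eta^2}{288d}.$$

In particular $\det P^{-1}\le\det\Sigma_0$ throughout. Every valid matrix dominates $C$. So there are at most $288d\eta^{-2}\log\Gamma$ updates, where $\Gamma=\det\Sigma_0/\det C$ and $\log\Gamma$ is polynomially bounded.

*Bit lengths.* The eigenvalues of $C^{-1/2}P^{-1}C^{-1/2}$ are at least $1$ and have product at most $\Gamma$. Since $Q\preceq C^{-1}$, it follows that $\Theta\le d\Gamma$. Thus $\beta$ has polynomial length.

A rational linear program with a finite optimum can be solved in polynomial time, with a basic optimal solution whose length is polynomial in that of the constraints alone [17]. Use such solutions in step 2. The constraints never change, so each update adds at most a fixed polynomial number of bits to a common denominator of $P$. The entries of $P$ stay bounded because $0\prec P\preceq C^{-1}$. The total running time is therefore polynomial. ∎
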